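# Short proofs for a wireless sensor network problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boria, Murat and Paschos proved that PROBABILISTIC MIN DOMINATING SET can be solved with $O(2^\Delta n)$ operations in trees of order $n$ and maximum degree $\Delta$, and in polynomial time in paths, cycles and trees with equiprobable vertices. We derive all of this from one identity, which deletes a leaf. We also replace their approximation analyses by a union bound. With arbitrary probabilities, every dominating set has ratio at most $\Delta+1$, which improves their $O(\Delta^2/\log\Delta)$. With equal probabilities, every dominating set of size at most $n/2$ has ratio at most $(2\Delta+1)^2/(8\Delta)$, which improves their $\Delta-\ln\Delta$ when $\Delta\geqslant4$. For $\Delta=2,3$ their greedy set can exceed $\Delta-\ln\Delta$, and we achieve this ratio with other sets.

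## 1 Master sensors, failures and probabilistic dominating set

Suppose that each sensor of a wireless network must either be a "master" or be linked to one. The masters then form a dominating set. When sensors fail, some survivors may lose all their masters, and the set has to be repaired. Boria, Murat and Paschos [3] ask how to choose the initial masters so that the repaired set is as small as possible on average.

Let $G(V,E)$ be a connected graph of order $n\geqslant2$ and maximum degree $\Delta$, and let $\Gamma(v)$ be the set of neighbours of $v$. Each vertex $v$ survives with a rational probability $p_v$ and fails with probability $q_v=1-p_v$, independently of the others. A dominating set $D$ is chosen before the failures. The *modification strategy* keeps the survivors of $D$ and adds every survivor that they do not dominate. By linearity of expectation, the mean size of the repaired set, called the *functional*, is

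$$
\mathbb E(D)=\sum_{v\in D}p_v+\sum_{v\notin D}p_v\prod_{u\in\Gamma(v)\cap D}q_u. \tag{1}
$$

PROBABILISTIC MIN DOMINATING SET asks for a dominating set $D^*$ minimizing (1). A dominating set $D$ *achieves ratio* $\rho$ if $\mathbb E(D)\leqslant\rho\,\mathbb E(D^*)$. When all $p_v$ equal 1 the problem is MIN DOMINATING SET, so it is **NP**-hard.

The main result of [3] is the exact solution in trees: $O(2^\Delta n)$ operations for arbitrary probabilities, and $O(n^2\log n)$ for equal ones. It comes with linear algorithms for paths and cycles [3, Propositions 2–5]. Section 3 proves these statements in full. Section 4 treats the two approximation results of [3], namely ratio $\Delta-\ln\Delta$ for equal probabilities and ratio $O(\Delta^2/\log\Delta)$ in general. The first needs a correction when $\Delta=2,3$, which is given in the appendix. The proofs of Sections 3 and 4 use no outside result.

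## 2 Some words about earlier work

The model belongs to *a priori optimization*, developed by Jaillet, Bertsimas and Odoni [2]. Its application to domination is due to [3]. A later journal article on the problem is [4]. We have not consulted it, and all our comparisons refer to [3].

The tree algorithm of [3] roots the tree and distinguishes three kinds of vertices: masters, vertices dominated by their father, and vertices dominated only by children. Each kind has its own recurrence, which minimizes over subsets of children. For equal probabilities, the three recurrences are refined by the number of selected children and are evaluated through a sorting argument. Paths are treated separately by a decomposition into three patterns, and cycles require three sequences and six boundary cases.

We allow each vertex an arbitrary table of costs. The enlarged problem is closed under deletion of a leaf, so the only minimization is between two numbers. No classification of vertices and no sorting argument is needed, and equal probabilities merely make the tables smaller.

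The technique is classical. It is an instance of variable elimination in nonserial dynamic programming [1]. Cockayne, Goodman and Hedetniemi [6] solve MIN DOMINATING SET in trees by deleting a leaf and relabelling its neighbour, and Rote [9] counts minimal dominating sets by adding one edge at a time. The relevance of the number of distinct probabilities is remarked in [3]. Choudhary et al. [5] exploit the same parameter in trees for a budgeted domination problem with edge failures. Our contribution in Section 3 is to observe that one elimination step accounts for all the exact algorithms of [3].

For approximation, the analyses of [3] split into cases at a probability threshold. One of them invokes the greedy bound for MIN SET COVER, and the other partitions the vertices into four classes. We use instead a probabilistic form of the familiar bound $|D|\geqslant n/(\Delta+1)$. As in [3], we combine it with Ore's observation [8] that half of the vertices suffice to dominate.

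## 3 Probabilistic dominating set in trees, paths and cycles

Encode $D\subseteq V$ by its indicator vector $x\in\{0,1\}^V$, and let $S_v(x)$ be the multiset $\{q_u: u\in\Gamma(v),\ x_u=1\}$. The sign $+$ denotes the sum of multisets, and $b\{q\}$ stands for $\{q\}$ if $b=1$ and for $\emptyset$ if $b=0$.

A *table* at $v$ assigns a cost $f_v(a,S)\in\mathbb Q\cup\{+\infty\}$ to each bit $a$ and each sub-multiset $S$ of $\{q_u:u\in\Gamma(v)\}$. If the distinct probabilities in $\Gamma(v)$ occur $m_1,\dots,m_t$ times, the table has $2R_v$ entries, where

$$
R_v=(m_1+1)\cdots(m_t+1).
$$

Put $R=\max_v R_v$. Given a table at every vertex, we wish to minimize

$$
F(x)=\sum_{v\in V}f_v\bigl(x_v,S_v(x)\bigr).
$$

PROBABILISTIC MIN DOMINATING SET is the particular case

$$
f_v(1,S)=p_v,\qquad f_v(0,\emptyset)=+\infty,\qquad f_v(0,S)=p_v\prod_{q\in S}q\quad(S\neq\emptyset). \tag{2}
$$

Indeed, $F(x)$ is then $\mathbb E(D)$ if $D$ is dominating, and $+\infty$ otherwise.

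### 3.1 Trees

**Proposition 1.** *In a tree with arbitrary tables, a minimizer of $F$ can be found with $O(nR)$ operations.*

*Proof.* If the tree has a single vertex $v$, compare $f_v(0,\emptyset)$ and $f_v(1,\emptyset)$. Otherwise, let $\ell$ be a leaf and $v$ its neighbour. Delete $\ell$ and replace the table of $v$ by

$$
f'_v(a,S)=\min_{b\in\{0,1\}}\Bigl(f_v\bigl(a,\,S+b\{q_\ell\}\bigr)+f_\ell\bigl(b,\,a\{q_v\}\bigr)\Bigr), \tag{3}
$$

where $S$ ranges over the sub-multisets of $\{q_u:u\in\Gamma(v)\setminus\{\ell\}\}$. This gives an instance on a smaller tree, in which no table has grown. Call its objective $F'$.

The variable $x_\ell$ occurs in only two terms of $F$, those of $v$ and $\ell$, and (3) minimizes their sum over $x_\ell=b$. Hence

$$
F'=\min_{x_\ell}F.
$$

So we minimize $F'$ recursively and give $x_\ell$ a value attaining the corresponding minimum in (3). There are $n-1$ deletions, each taking $O(R)$ operations. ∎

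**Corollary 1.** *In trees,* PROBABILISTIC MIN DOMINATING SET *can be solved with*

1. *$O(2^\Delta n)$ operations, for arbitrary probabilities;*
2. *$O(\Delta n)$ operations, if all probabilities are equal;*
3. *$O((\Delta+1)^t n)$ operations, if at most $t$ distinct probabilities occur among the neighbours of each vertex.*

*Proof.* Use the tables (2). Since $m_i+1\leqslant2^{m_i}$ and $\sum_i m_i\leqslant\Delta$, we have $R\leqslant2^\Delta$. Since $m_i\leqslant\Delta$, we have $R\leqslant(\Delta+1)^t$. Equal probabilities correspond to $t=1$. ∎

Item 1 is Proposition 4 of [3]. It shows that the problem in trees is fixed parameter tractable in $\Delta$, and polynomial when $\Delta=O(\log n)$. Item 2 gives Proposition 5 of [3], within the running time stated there.

**Remark 1.** As in [3], we count arithmetic operations. A table is an array indexed by $a$ and by the multiplicities in $S$, so adding an element to $S$ is a shift of index. Setting up (2) at $v$ takes $O(R_v)$ operations: grouping equal probabilities needs at most $t^2\max_i m_i=O(R_v)$ comparisons, and each product comes from a smaller one by one multiplication. Every finite entry ever computed is a sum of at most $n$ entries of (2). It is therefore at most $n$, and its denominator divides the product of the denominators of the $p_v$. Thus all numbers have polynomial length.

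**Example 1.** Take a star with centre $v$ and two leaves, all with survival probability $0.2$. A multiset is determined by its size $h$, and the table of $v$ evolves as follows.

| Leaves deleted | $f_v(0,h)$, $h=0,1,\dots$ | $f_v(1,h)$, $h=0,1,\dots$ |
|---|---|---|
| 0 | $+\infty,\ 0.16,\ 0.128$ | $0.2,\ 0.2,\ 0.2$ |
| 1 | $0.36,\ 0.328$ | $0.36,\ 0.36$ |
| 2 | $0.528$ | $0.52$ |

The optimum is $0.52$, attained by $D^*=\{v\}$.

### 3.2 Paths and cycles

**Proposition 2.** *In paths and cycles with arbitrary probabilities,* PROBABILISTIC MIN DOMINATING SET *can be solved with $O(n)$ operations.*

*Proof.* Paths are covered by Corollary 1. In a cycle, choose an edge $uv$ and try the four values $(\alpha,\beta)$ of $(x_u,x_v)$. For each of them, delete $uv$. Give $u$ the table whose entry at $(a,S)$ is $f_u(a,S+\beta\{q_v\})$ if $a=\alpha$, and $+\infty$ otherwise. Treat $v$ symmetrically. The new objective equals $F$ when $(x_u,x_v)=(\alpha,\beta)$ and is infinite elsewhere. It is defined on a path, so Proposition 1 minimizes it with $R\leqslant4$. Keep the best of the four solutions. ∎

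## 4 Polynomial approximation in general graphs

Put $P=\sum_v p_v$ and $p=\max_v p_v$. Both results of this section rest on the following lemma.

**Lemma 1.** *Every dominating set $D$ satisfies $\mathbb E(D)\leqslant P\leqslant(1+p\Delta)\,\mathbb E(D)$.*

*Proof.* The term of $v$ in (1) is at most $p_v$, which gives the first inequality. For the second, the union bound $1-\prod q_u\leqslant\sum p_u$ yields

$$
P-\mathbb E(D)\leqslant\sum_{v\notin D}p_v\sum_{u\in\Gamma(v)\cap D}p_u\leqslant p\Delta\sum_{u\in D}p_u\leqslant p\Delta\,\mathbb E(D).\qquad∎
$$

### 4.1 Identical sensors

Let $p_v=p$ for all $v$, and put $q=1-p$. A vertex outside a dominating set $D$ contributes at most $pq$ to (1), so

$$
\mathbb E(D)\leqslant p|D|+pq\,(n-|D|)=p\,\bigl(p|D|+qn\bigr). \tag{4}
$$

**Proposition 3.** *With equal probabilities, every dominating set of size at most $n/2$ achieves ratio $(2\Delta+1)^2/(8\Delta)$. For $\Delta\geqslant4$, this is less than $\Delta-\ln\Delta$.*

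*Proof.* By (4), $\mathbb E(D)\leqslant(1-p/2)P$. Lemma 1, applied to $D^*$, shows that $D$ achieves ratio

$$
\Bigl(1-\frac p2\Bigr)(1+p\Delta)=\frac{(2\Delta-p\Delta)(1+p\Delta)}{2\Delta}\leqslant\frac{(2\Delta+1)^2}{8\Delta},
$$

because the two factors of the numerator have sum $2\Delta+1$. Subtracting this bound from $\Delta-\ln\Delta$ leaves $\Delta/2-\ln\Delta-1/2-1/(8\Delta)$. This expression increases for $\Delta\geqslant2$, and at $\Delta=4$ it equals $47/32-\ln4>0$. ∎

Such a set can be found in linear time: take the smaller colour class of a proper 2-colouring of a spanning tree.

Proposition 6 of [3] uses the smaller of a greedy dominating set and its complement. The greedy set must be understood as reduced to a minimal one, which ensures that its complement is dominating [8]. The selected set has size at most $n/2$, so Proposition 3 proves the ratio $\Delta-\ln\Delta$ for this very set whenever $\Delta\geqslant4$. The appendix settles $\Delta\leqslant3$.

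### 4.2 Heterogeneous sensors

**Proposition 4.** *With arbitrary probabilities, every dominating set achieves ratio $1+p\Delta\leqslant\Delta+1$.*

*Proof.* By Lemma 1, $\mathbb E(D)\leqslant P\leqslant(1+p\Delta)\,\mathbb E(D^*)$. ∎

This implies the bound $O(\Delta^2/\log\Delta)$ of [3, Section 4.2]. As a guarantee for all dominating sets, $\Delta+1$ is best possible: take $D=V$ in $K_{\Delta+1}$, with all probabilities equal to 1.

## 5 Conclusion

The exact algorithms for trees, paths and cycles all follow from identity (3), and Lemma 1 gives the approximation bounds of Section 4 in a few lines. The tables can still be exponentially large when a vertex has many neighbours with distinct probabilities. Our argument therefore does not determine the complexity in trees where both degrees and probabilities are unrestricted.

## References

[1] U. Bertelè and F. Brioschi. *Nonserial dynamic programming*. Academic Press, New York, 1972.

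[2] D. J. Bertsimas, P. Jaillet, and A. Odoni. A priori optimization. *Oper. Res.*, 38(6):1019–1033, 1990.

[3] N. Boria, C. Murat, and V. Th. Paschos. An emergency management model for a wireless sensor network problem. Cahier du LAMSADE 325, Université Paris-Dauphine, 2012.

[4] N. Boria, C. Murat, and V. Th. Paschos. The probabilistic minimum dominating set problem. *Discrete Appl. Math.*, 234:93–113, 2018.

[5] K. Choudhary, A. Cohen, N. S. Narayanaswamy, D. Peleg, and R. Vijayaragunathan. Budgeted dominating sets in uncertain graphs. In *Proc. MFCS'21*, LIPIcs, article 32, 2021. arXiv:2107.03020.

[6] E. Cockayne, S. Goodman, and S. Hedetniemi. A linear algorithm for the domination number of a tree. *Inform. Process. Lett.*, 4(2):41–44, 1975.

[7] R. Duh and M. Fürer. Approximation of $k$-set cover by semi-local optimization. In *Proc. STOC'97*, pages 256–264, 1997.

[8] O. Ore. *Theory of graphs*. American Mathematical Society, Providence, 1962.

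[9] G. Rote. Minimal dominating sets in a tree: counting, enumeration, and extremal results. arXiv:1903.04517, 2019.

## Appendix: identical sensors with maximum degree at most 3

For $\Delta=1$ the graph is an edge. Either endpoint is an optimal solution, so Proposition 6 of [3] holds.

For $\Delta=2,3$ that proposition fails as stated. The greedy algorithm repeatedly selects a vertex that dominates as many new vertices as possible, and [3] imposes no rule for ties. In both examples below $p=1$, so $\mathbb E(D)=|D|$.

- **$\Delta=2$.** In the path $v_1\dots v_6$, the algorithm may select $v_3,v_5,v_1$. This minimal dominating set and its complement have size 3, whereas $\{v_2,v_5\}$ is dominating. The ratio is $3/2>2-\ln2$.

- **$\Delta=3$.** Take three stars, with centres $c_i$ and leaves $x_i,y_i,z_i$ for $i=1,2,3$. Add the edges $x_1x_2$, $x_1x_3$, $y_2y_3$ and $x_3y_1$. The algorithm may select $x_1,y_2,x_3,z_1,z_2,z_3$, which dominate $4,3,2,1,1,1$ new vertices in turn. This minimal dominating set and its complement have size 6, whereas $\{c_1,c_2,c_3\}$ is dominating. The ratio is $2>3-\ln3$.

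The ratio can nevertheless be achieved with other sets. For $\Delta=3$ we use a theorem of Duh and Fürer [7]: for fixed $k\geqslant3$, unweighted MIN SET COVER with sets of size at most $k$ is approximable in polynomial time within $\sum_{i=1}^k 1/i-1/2$.

**Proposition 5.** *With equal probabilities,* PROBABILISTIC MIN DOMINATING SET *is approximable in polynomial time within $\Delta-\ln\Delta$, for every $\Delta\geqslant1$.*

*Proof.* Proposition 2 covers $\Delta\leqslant2$ and Proposition 3 covers $\Delta\geqslant4$. Let $\Delta=3$. Closed neighbourhoods have size at most 4, so [7] provides a dominating set $D$ with $|D|\leqslant\frac{19}{12}|D^*|\leqslant1.6\,|D^*|$.

For $v\notin D^*$, put $k_v=|\Gamma(v)\cap D^*|\in\{1,2,3\}$. Then $\sum_{v\notin D^*}k_v\leqslant3|D^*|$. Moreover,

$$
q\leqslant1.9\,q^k+k/10\qquad(k=1,2,3).
$$

This is clear for $k=1$. For $k=2$ and $k=3$, the maxima of $q-1.9q^k$ on $[0,1]$ are $1/7.6<0.2$ and $2/(3\sqrt{5.7})<0.3$. Now (4) gives

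$$
\begin{aligned}
\mathbb E(D)&\leqslant p\Bigl(p|D|+q|D^*|+\sum_{v\notin D^*}q\Bigr)\\
&\leqslant p\Bigl(1.6\,|D^*|+0.3\,|D^*|+1.9\sum_{v\notin D^*}q^{k_v}\Bigr)=1.9\,\mathbb E(D^*).
\end{aligned}
$$

Since $1.9<3-\ln3$, the proof is complete. ∎
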